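# Exact Asymptotic Minimax Risk for Hyperbolic Deconvolutions in Any Dimension

Claude

*Autonomous unpublished manuscript*

Abbreviated title: Exact Minimax Deconvolution

**Abstract**

A discrete signal in dimension $d$, with bounded variation along each coordinate line, is observed in Gaussian white noise after a blur which vanishes at the Nyquist frequency. Kalifa and Mallat computed the minimax risk up to constants for $d\le2$ and zeros of order at least one. Its exact asymptotic value is obtained here for all $d$ and all power-law zeros of order larger than $1/2$, in a range of signal to noise ratios which for $d\geq 2$ begins at a power of the logarithm of the signal size. The constant is the value of a packing problem, and the lower bound uses random partial Latin hypercubes. For $d\ge2$, in a slightly smaller range, one estimator attains this constant without knowing the variation bound. For $d=1$ this is impossible. For $d=1$, moreover, every diagonal estimator in a basis which nearly diagonalizes the noise covariance loses a fixed factor.

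AMS Classifications: Primary: 62C20, 62G20. Secondary: 42C40.

Keywords: Hyperbolic deconvolution, exact minimax constant, directional total variation, adaptation, mirror wavelets.

## 1. Introduction

This paper studies the restoration of a real periodic signal $\theta$ which has been blurred and then contaminated by noise. The data are

$$Y[n]=U\theta[n]+\nu[n]\quad\text{for } n\in(\mathbb Z/N\mathbb Z)^d,\tag{1.1}$$

where $N$ is even, $U$ is a real circular convolution, and the $\nu[n]$ are independent centered Gaussian variables of known variance $\sigma^2$. When the sampling rate of a camera is matched to its optics, the transfer function of $U$ has a zero of some order $p_l$ at the highest frequency in each direction $l$. The deconvolution is then called *hyperbolic*.

Kalifa and Mallat [13] studied this problem over the set $\Theta(C)$ of signals whose total variation along each coordinate line is at most $C$. Let $q=2(p_1+\dots+p_d)+2-d$. For $d=1$ and $d=2$, with $p_l\ge1$ and $N^{1/2}\le C/\sigma\le N^{q/2}$, their Theorems 3 and 5 state that the minimax risk has the order

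$$N^{d-1}C^2\Big(\frac{\sigma^2}{C^2}\log\frac{\sigma N^{q/2}}{C}\Big)^{1/q},\tag{1.2}$$

and that a thresholding in a mirror wavelet basis reaches this order. Their argument replaces $\Theta(C)$ by orthosymmetric sets and the noise covariance by its diagonal, and each step loses a constant. Later work gives rates for density deconvolution with Fourier zeros [2], and optimality up to logarithms for total variation [8] and polyhedral [12] estimators in inverse problems. These results do not give the constant in (1.2).

Section 3 determines this constant for every $d$ and all $p_l>1/2$, when the zero has a well defined leading coefficient and $\rho_N\le C/\sigma=o(N^{q/2})$. The lower limit $\rho_N$ is at most $N^{1/2}$ in the cases covered by [13], for $N$ large, and is only a power of $\log N$ for images. The estimator keeps or discards each mirror wavelet coefficient after a test on its neighbors in position and scale, which takes their correlations into account.

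The description of a minimax constant by a deterministic extremal problem goes back to Korostelev [14] and Donoho [9] for the uniform loss. The role of spikes hidden just below the detection level is known for $\mathbf l^p$ balls [10, 17]. For $d=1$ a single hidden oscillation is indeed least favorable. For $d\ge2$ the number of hidden oscillations tends to infinity, and they compete for the variation available on the lines that they share. This leads to the packing problem of Section 2.

Section 4 concerns $d=1$. It proves that no diagonal estimator in a nearly diagonalizing basis, in the sense of [13], reaches the exact constant, and that this constant cannot be reached adaptively in $C$. Section 5 proves that for $d\ge2$ adaptation has no asymptotic cost when $\rho_N\le C/\sigma\le(N/\log^2N)^{q/2}$. Proofs are in the appendices.

The letter $c$ denotes positive constants which do not depend on $N$, $C$, $\sigma$ or $\theta$. Subscripts show their dependence on other parameters when it matters. We write $\alpha\asymp\beta$ if $\alpha\le c\beta$ and $\beta\le c\alpha$. Logarithms are natural, and $\widetilde f$ is the Fourier transform of $f$.

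## 2. Minimax Estimation of Hyperbolic Deconvolutions

Frequencies are written $\boldsymbol\pi+\xi$, with $\boldsymbol\pi=(\pi,\dots,\pi)$ and $\xi\in[-\pi,\pi)^d$. Throughout the paper the transfer function of $U$ satisfies

$$|\widetilde u(\boldsymbol\pi+\xi)|=a(\xi)\,\mathsf m(\xi),\qquad \mathsf m(\xi)=\prod_{l=1}^d|\xi_l|^{p_l},\qquad p_l>1/2 .\tag{2.3}$$

Thus $q>2$. The function $a(\cdot)$ is fixed, bounded, bounded away from zero, and continuous at $0$, and we write $a=a(0)$. Continuity is not assumed in [13], but the exact risk depends on $a$. The kernel need not be separable. For $d=1$ we write $p=p_1$.

Let $\nabla_l$ be the periodic backward difference in direction $l$, and

$$\Theta(C)=\Big\{\theta:\ \sum_{n_l=0}^{N-1}|\nabla_l\theta[n]|\le C\ \text{ for all } l \text{ and all } (n_{l'})_{l'\ne l}\Big\}.\tag{2.4}$$

This is the set $\Theta_{tv}$ of [13] for $d=1$ and the set $\Theta_{dv}$ for $d=2$. We write

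$$r(\hat\theta,\Theta)=\sup_{\theta\in\Theta}\mathsf E\|\hat\theta-\theta\|^2,\qquad r_n(\Theta)=\inf_{\hat\theta}r(\hat\theta,\Theta).$$

The pseudo-inverse of $U$ gives $X=\overline U^{-1}Y=P\theta+z$, where $P$ is the orthogonal projection on $(\mathbf{Ker}\,U)^\perp$ and $z=\overline U^{-1}\nu$.

**2.1. *Critical Scale.*** The detection level, the critical scale and the order of the risk are

$$\Lambda=\frac2q\log\frac{\sigma N^{q/2}}{C},\qquad h=\Big(\frac{a^2C^2}{8\sigma^2\Lambda}\Big)^{1/q},\qquad \mathcal R=\frac{N^{d-1}C^2}{4h}.\tag{2.5}$$

Limits are taken along any sequence $(N,C,\sigma)$ such that $N\to\infty$ and

$$\rho_N\le \frac C\sigma=o(N^{q/2}),\qquad \rho_N=\begin{cases}N^{(2p+1)/(8p-2)}&\text{if } d=1,\\ (\log N)^{3q/(2q-4)}&\text{if } d\ge2.\end{cases}\tag{2.6}$$

Then $\Lambda\le\log N=o(\rho_N^2)$, and hence

$$\Lambda\to\infty,\qquad h\to\infty,\qquad N/h\asymp e^{\Lambda}\Lambda^{1/q}.\tag{2.7}$$

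**2.2. *A Packing Problem.*** Let $A$ be the Fourier multiplier $\mathsf m$ on $\mathbb R^d$. Let $\|F\|_*$ be the supremum of the integrals of $|F|$ over the lines parallel to a coordinate axis. Define

$$\kappa=\sup\Big\{T^{1-d}\sum_{\alpha=1}^Q\|f_\alpha\|_2^2\ :\ \max_\alpha\|Af_\alpha\|_2\le1,\ \ \Big\|\sum_{\alpha=1}^Q|f_\alpha|\Big\|_*\le1\Big\},\tag{2.8}$$

where the supremum is over $T>0$, $Q\ge1$ and real $f_\alpha\in C_c^\infty((0,T)^d)$. It depends only on $p_1,\dots,p_d$. Each $f_\alpha$ represents the envelope of an oscillation at frequency $\boldsymbol\pi$ and scale $h$. The first constraint prevents this oscillation from being located in the noise. The second shares the variation of each line among all the oscillations.

PROPOSITION 1. *We have $0<\kappa<\infty$. If $f_\alpha\in C_c^\infty((0,T)^d)$, $\|Af_\alpha\|_2\le\ell$ and $\|\sum|f_\alpha|\|_*\le v$, then*

$$\sum_\alpha\|f_\alpha\|_2^2\le\kappa\,T^{d-1}v^{2-2/q}\ell^{2/q}.\tag{2.9}$$

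*For $d=1$, $\kappa$ is the best constant in the Nash inequality*

$$\|f\|_2^2\le\kappa\,\|f\|_1^{2-2/q}\|Af\|_2^{2/q}\quad\text{for } f\in C_c^\infty(\mathbb R).\tag{2.10}$$

The proof is in Appendix A. We have no closed form for $\kappa$ when $d\ge2$.

## 3. Neighborhood Thresholding

**3.1. *Mirror Wavelet Frame.*** We use a band-limited and translation invariant version of the mirror wavelets of [13]. Let $\widetilde\psi\ge0$ be smooth, even and supported in $1/2\le|\xi|\le2$, with $\sum_{j\in\mathbb Z}\widetilde\psi(2^j\xi)^2=1$ for $\xi\neq0$. Put $\beta_j(\xi)=\widetilde\psi(2^j\xi)$ for $j\ge1$. Put $\beta_0=\widetilde\psi$ on $[-1,1]$ and $\beta_0=1$ elsewhere.

For $j\in\mathbb N^d$, let $\Delta_j$ be the convolution whose transfer function at $\boldsymbol\pi+\xi$ is $\prod_l\beta_{j_l}(\xi_l)$. Since $\sum_j\Delta_j^2=P$, any arrays $\hat x_j$ satisfy

$$\Big\|\sum_j\Delta_j\hat x_j-\theta\Big\|^2\le\|\theta-P\theta\|^2+\sum_j\|\hat x_j-\Delta_j\theta\|^2 .\tag{3.11}$$

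For multi-indices we write $|j|=\max_l|j_l|$ and $2^j\xi=(2^{j_l}\xi_l)_l$. Let

$$s_j=2^{|j|},\qquad w_j=a^{-1}\prod_l2^{j_l(p_l-1/2)},\qquad w(s)=a^{-1}s^{q/2-1}.$$

Summing geometric series and using (2.5) gives

$$\sum_{j:\,s_j=s}w_j\le c\,w(s),\qquad N^{d-1}C\sigma w(h)=\mathcal R\sqrt{2/\Lambda},\qquad N^{d-1}h\sigma^2w(h)^2=\frac{\mathcal R}{2\Lambda}.\tag{3.12}$$

LEMMA 1. *There is a constant $B$ such that for $\theta\in\Theta(C)$, $j\ne0$ and $s\ge2$,*

$$\|\Delta_j\theta\|_1\le cN^{d-1}C,\qquad \mathsf E|\Delta_jz[n]|^2\le B^2\sigma^2w_j^2,\tag{3.13}$$

$$\|\theta-P\theta\|^2+\sum_{s_j\ge s}\|\Delta_j\theta\|^2\le cN^{d-1}C^2\Big(\frac1s+\frac1N\Big).\tag{3.14}$$

*There is an estimator $\hat x_0$, which does not depend on $C$, such that $\mathsf E\|\hat x_0-\Delta_0\theta\|^2\le c\mathcal R\Lambda^{-1/q}$ on $\Theta(C)$ under (2.6).*

The proof is in Appendix B, where $\hat x_0$ is an ordinary wavelet thresholding estimator.

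**3.2. *Energy Below the Detection Level.*** For a function $\phi$ on $\mathbb R^d$ and $i\in\mathbb Z^d$, define $\phi_i$ by $\widetilde\phi_i(\xi)=\widetilde\phi(2^i\xi)$. Let $\Psi(x)=\prod_l\psi(x_l)$. A neighborhood of $\Psi$ in scale and position generates the finite dimensional real space

$$\mathbf V_k=\operatorname{span}\big\{\Psi_i(\cdot-y):\ |i|\le k,\ y\in2^{-k}\mathbb Z^d\cap[-2^k,2^k]^d\big\}.$$

These spaces increase with $k$, and $\phi\in\mathbf V_k$ implies $\phi_i\in\mathbf V_{k+|i|}$. The next proposition bounds the energy of a function on the set where no test from $\mathbf V_k$ detects it. It takes the place of the orthosymmetric embedding of [13] and loses no constant.

PROPOSITION 2. *For $J\in\mathbb N$ and $\epsilon>0$ there exist $k_0$ and $M_0$ with the following property. Let $M\ge M_0$ and $0\le\ell\le6$. Let $g$ be real, bounded, measurable and $M$-periodic in each variable, with $\|g\mathbf 1_{[0,M)^d}\|_*\le1$. If*

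$$G=\{x\in[0,M)^d:\ |g\star\phi(x)|\le\ell\,\|A^{-1}\phi\|_2\ \text{ for all }\phi\in\mathbf V_{k_0}\},$$

*then*

$$\sum_{|i|\le J}\int_G|g\star\Psi_i|^2\le(\kappa\,\ell^{2/q}+\epsilon)\,M^{d-1}.\tag{3.15}$$

The proof is in Appendix C.

**3.3. *Exact Minimax Risk.*** Fix $k$, and a basis $\phi^1,\dots,\phi^{D_k}$ of $\mathbf V_k$ which is orthonormal for the norm $\|A^{-1}\phi\|_2$. If $\min_lj_l>k$ and $\phi\in\mathbf V_k$, let $T_{\phi,j}$ have the transfer function $\widetilde\phi(2^j\xi)$ at $\boldsymbol\pi+\xi$. It is a linear combination of integer translates of the $\Delta_{j+i}$ for $|i|\le k$, with coefficients that depend only on $\phi$.

Let $\gamma_j^2$ be the maximum of $1$ and of the largest eigenvalue of the covariance of $(T_{\phi^\alpha,j}z[n]/(\sigma w_j))_\alpha$. For each $n$ we define a seminorm of a signal $v$ by

$$S_jv[n]=\frac1{\sigma w_j}\max\Big(\frac{|\Delta_jv[n]|}{B},\ \frac1{\gamma_j}\Big(\sum_{\alpha}|T_{\phi^\alpha,j}v[n]|^2\Big)^{1/2}\Big).\tag{3.16}$$

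The second entry is omitted if $\min_lj_l\le k$. For $j\ne0$ and $s_j<N$, the thresholded coefficients are

$$\hat x_j[n]=\Delta_jX[n]\ \mathbf 1\{S_jX[n]>(1+3\epsilon)t_j\},\qquad t_j=\sqrt{2\log(N/s_j)}.\tag{3.17}$$

Thresholding a coefficient according to its neighbors is an idea of Cai and Silverman [5]. Here the neighborhood extends across scales and is whitened. The level $t_j$ counts the positions along one line, whereas the thresholds of [13] count the positions in the whole image.

PROPOSITION 3. *For each $\epsilon\in(0,1)$ there exists $k=k(\epsilon)$ such that, under (2.6) and for every fixed $L\ge1$,*

$$\sup_{\theta\in\Theta(C)}\ \sum_{1<s_j\le Lh}\mathsf E\|\hat x_j-\Delta_j\theta\|^2\le(\kappa+c\epsilon+o(1))\,\mathcal R,\tag{3.18}$$

*where $c$ does not depend on $\epsilon$ or $L$.*

The proof is in Appendix D. The following theorem shows that no estimator does better.

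THEOREM 1. *Let $d\ge1$. Under (2.3) and (2.6),*

$$r_n(\Theta(C))=(1+o(1))\,\frac\kappa4\,N^{d-1}C^2\Big(\frac{16\,\sigma^2}{q\,a^2C^2}\log\frac{\sigma N^{q/2}}{C}\Big)^{1/q}.\tag{3.19}$$

*The estimator $\hat\theta=\sum_{s_j\le h/\epsilon}\Delta_j\hat x_j$, with $k=k(\epsilon)$, attains this risk if $\epsilon$ tends to zero slowly enough.*

The right side of (3.19) is $(1+o(1))\kappa\mathcal R$. The proof is in Appendix E.

## 4. Deconvolution of One-Dimensional Signals

In this section $d=1$, so that $q=2p+1$. For $p=1$, the sharp Nash inequality of Carlen and Loss [6] reads $\|f\|_2^6\le\frac{27}{16\pi^2}\|f\|_1^4\|f'\|_2^2$. For $N^{1/2}\le C/\sigma=o(N^{3/2})$, Theorem 1 thus becomes

$$r_n(\Theta(C))=(1+o(1))\,\frac{C^2}4\Big(\frac{9\,\sigma^2}{\pi^2a^2C^2}\log\frac{\sigma N^{3/2}}{C}\Big)^{1/3}.\tag{4.20}$$

**4.1. *The Loss of Diagonal Estimators.*** Let $\mathcal B=\{g_m\}$ be a real orthonormal basis, one of whose vectors generates $\mathbf{Ker}\,U$. Let $K$ be the covariance matrix of the coefficients of $z$ on the other vectors, and let $K_{\rm diag}$ be its diagonal. The preconditioning factor $\lambda_{\mathcal B}\ge1$ of [13] is the smallest $\lambda$ such that $K_{\rm diag}\le\lambda K$. By Theorem 2 of [13], it is bounded in $N$ for mirror wavelets with enough regularity and vanishing moments.

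An estimator is diagonal in $\mathcal B$ if $\hat\theta=\sum_m\delta_m(\langle X,g_m\rangle)g_m$ for some measurable functions $\delta_m$. Both $\mathcal B$ and the $\delta_m$ may depend on $N$, $C$ and $\sigma$.

THEOREM 2. *Let $d=1$ and fix $\lambda\ge1$. Under (2.3) and (2.6), any estimator $\hat\theta$ which is diagonal in a basis with $\lambda_{\mathcal B}\le\lambda$ satisfies*

$$\liminf\frac{r(\hat\theta,\Theta(C))}{r_n(\Theta(C))}\ge\Big(1-\frac1{2\lambda}\Big)^{-1/(2p+1)}>1 .\tag{4.21}$$

The proof is in Appendix F. The estimator of Theorem 1 therefore improves by a fixed factor on every thresholding in such a mirror wavelet basis, whatever the thresholds. The theorem does not cover averages of diagonal estimators over translations [7].

**4.2. *Unknown Total Variation.*** The estimator of Theorem 1 uses $C$ only to choose its largest scale. For $d=1$ this knowledge cannot be dispensed with, as in Lepski's pointwise estimation problem [15].

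PROPOSITION 4. *Let $d=1$, and let $C_0\le C$ both satisfy (2.6). If $r(\hat\theta,\Theta(C_0))=O(r_n(\Theta(C_0)))$, then*

$$\frac{r(\hat\theta,\Theta(C))}{r_n(\Theta(C))}\ge(1+o(1))\Big(1+\frac{2p\log(C/C_0)}{\log(\sigma N^{p+1/2}/C)}\Big)^{1/(2p+1)}.\tag{4.22}$$

The proof is in Appendix G. The right side stays away from $1$ as soon as $C/C_0$ exceeds a positive power of $N$.

## 5. Deconvolution of Images

In one dimension, a single false alarm at a large scale costs as much as the least favorable signal at that scale. For $d\ge2$, a least favorable signal at a scale $s$ has about $(N/s)^{d-1}$ oscillations, and the noise is very unlikely to produce as many false alarms. The data can therefore decide which scales to use.

We shrink each thresholded array as a whole:

$$\hat\theta_*=\Delta_0\hat x_0+\sum_{1<s_j\le N/\log^2N}\Big(1-\frac{b_j}{\|\hat x_j\|}\Big)_+\Delta_j\hat x_j,\qquad b_j=\sigma w_j(N^{d-1}s_j)^{1/2}.\tag{5.23}$$

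A term is zero if $\hat x_j=0$. This estimator does not depend on $C$. The shrinkage is of the block type [4], and its role is similar to that of false discovery control in sharp adaptation to sparsity [1].

THEOREM 3. *Let $d\ge2$ and assume (2.3). There exists $\epsilon_N\to0$ such that the estimator (5.23), with $\epsilon=\epsilon_N$ and $k=k(\epsilon_N)$, satisfies*

$$\lim_{N\to\infty}\ \sup_{\rho_N\le C/\sigma\le(N/\log^2N)^{q/2}}\ \frac{r(\hat\theta_*,\Theta(C))}{r_n(\Theta(C))}=1 .\tag{5.24}$$

The proof is in Appendix H. The satellite blur studied in [13] has $p_1=p_2=1$. For these orders, one estimator is asymptotically exactly minimax for all $\log^3N\le C/\sigma\le N^2/\log^4N$.

## A. Proof of Proposition 1

Clearly $\kappa>0$. Let $\|f\|_*\le1$ and $\|Af\|_2\le1$. The energy of $f$ at the frequencies $|\xi_l|\le1$ is at most

$$\frac1\pi\int\Big(\int|f|\,dx_l\Big)^2dx'\le\frac{\|f\|_1}\pi,$$

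where $x'$ denotes the other variables. The energy on $\{\min_l|\xi_l|>1\}$ is at most $\|f\|_1$ times the integral of $|\widetilde f|$ over this set. This integral is bounded by the Cauchy–Schwarz inequality, because $p_l>1/2$. Hence $\|f\|_2^2\le c\|f\|_1$. In (2.8) we have $\sum\|f_\alpha\|_1\le T^{d-1}$, so $\kappa<\infty$.

With $\tau=(v/\ell)^{2/q}$, the functions $v^{-1}\tau f_\alpha(\tau x)$ satisfy the constraints of (2.8) on $(0,T/\tau)^d$. Their squared norms are $v^{-2}\tau^{2-d}\|f_\alpha\|_2^2$, which gives (2.9).

For $d=1$, (2.9) implies (2.10). Conversely, if (2.10) holds with a constant $\kappa'$, each sum in (2.8) is at most $\kappa'\sum\|f_\alpha\|_1^{2-2/q}\le\kappa'$, since $2-2/q>1$. ∎

## B. Proof of Lemma 1

If $j_l\ge1$, then $\Delta_j$ is the composition of $\nabla_l$ with a separable convolution. The factor of index $l'$ of its transfer function is bounded, has a support of length $O(2^{-j_{l'}})$, and has a second derivative $O(4^{j_{l'}})$. Two integrations by parts show that the kernel has a bounded $\mathbf l^1$ norm. Since $\|\nabla_l\theta\|_1\le N^{d-1}C$, the first bound in (3.13) follows.

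The transfer function of $\Delta_j$ is non-zero at no more than $c\prod_lN2^{-j_l}$ discrete frequencies. At these frequencies $|\widetilde u|^{-2}\le c\prod_l4^{j_lp_l}$. This gives the second bound.

On each line in direction $l$, the one-dimensional Fourier transform of $\theta$ at $\pi+\xi_l$ is at most $C/|1+e^{-\mathrm i\xi_l}|\le C$ for $|\xi_l|\le1$. The energy at the frequencies $|\xi_l|\le2/s$ is thus at most $cN^{d-1}C^2(1/s+1/N)$. Summing over $l$ proves (3.14).

The signal $\Delta_0\theta$ belongs to $\Theta(cC)$, and the power spectrum of $\Delta_0z$ is at most $c\sigma^2$. For $m\ge0$, let $\Gamma_m$ have the radial transfer function $\beta_m(|\omega|)$ for $\omega\in[-\pi,\pi]^d$. Together with the projection on constants, these filters form a tight frame as in (3.11).

We have $\Gamma_m=\sum_l\Gamma_{m,l}\nabla_l$, where $\Gamma_{m,l}$ has the transfer function

$$\beta_m(|\omega|)\,\frac{1-e^{\mathrm i\omega_l}}{\sum_{l'}|1-e^{\mathrm i\omega_{l'}}|^2},$$

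and hence a kernel of $\mathbf l^1$ norm $O(2^m)$. So $\|\Gamma_m\Delta_0\theta\|_1\le c2^mN^{d-1}C$. The variance $v_m^2$ of $\Gamma_m\Delta_0z[n]$ is at most $c\sigma^22^{-md}$.

To define $\hat x_0$, keep the mean of $\Delta_0X$, soft threshold $\Gamma_m\Delta_0X$ at the level $u_mv_m$, and reconstruct. For a Gaussian variable of mean $\mu$ and variance $v^2$, the risk of a soft thresholding at $uv$ equals $v^2$ if $u=0$. In general it is at most [11]

$$v^2e^{-u^2/2}+\min(\mu^2,(1+u^2)v^2)\le v^2e^{-u^2/2}+(1+u)v|\mu| .$$

The risk of $\hat x_0$ is therefore at most

$$c\sigma^2+c\sigma^2N^d\sum_m2^{-md}e^{-u_m^2/2}+cN^{d-1}C\sigma\sum_{m:\,u_m>0}(1+u_m)2^{m(1-d/2)},$$

where the sums are restricted to $2^m\le N$.

For $d\ge2$ take $u_m^2=2d\log N$. The bound is then $cN^{d-1}C\sigma\log^{3/2}N$. For $d=1$ take $u_m^2=4\log_+(s_02^{-m})$ with $s_0=(N/\rho_N)^{2/3}$. The bound is then

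$$c(\sigma^2+N\sigma^2/s_0+C\sigma s_0^{1/2})\le cC\sigma s_0^{1/2}.$$

In both cases we obtain $cN^{d-1}C\sigma\rho_N^{1-2/q}$. Since $\mathcal R\asymp N^{d-1}C\sigma(C/\sigma)^{1-2/q}\Lambda^{1/q}$, the lemma follows. ∎

## C. Proof of Proposition 2

The proof smooths $g$ and cuts it into pieces to which (2.9) applies. Write $\|\cdot\|_{\rm per}$ for the $\mathbf L^2$ norm over one period, and $|\phi|_\sharp=\sup_x(1+|x|)^{d+1}|\phi(x)|$. For $M\ge1$, the integral of $|g|$ is at most $1$ on each unit cube and at most $M^{d-1}$ on a period. Hence

$$\big\||g|\star|\phi|\big\|_\infty\le c|\phi|_\sharp,\qquad\big\||g|\star|\phi|\big\|_{\rm per}^2\le c|\phi|_\sharp^2M^{d-1}.\tag{C.25}$$

Fix $\delta\in(0,1)$. Constants $c_\delta$ may depend on $\delta$ and $J$.

*Smoothing.* Choose an even Schwartz function $\varrho\ge0$ of integral one, such that $\widetilde\varrho$ has compact support and $|1-\widetilde\varrho|\le\delta$ on the supports of the $\widetilde\Psi_i$ for $|i|\le J$. Then $f=g\star\varrho$ is a trigonometric polynomial. Because $\varrho$ is a probability density, the line integrals of $|f|$ over a period are at most $1$. By (C.25),

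$$\|f\|^2_{\rm per}\le c_\delta M^{d-1},\qquad\sum_{|i|\le J}\|(g-f)\star\Psi_i\|_{\rm per}^2\le c_J\delta^2M^{d-1}.\tag{C.26}$$

*Windows.* Choose $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\int\chi^2\ge1-\delta$. For $M\ge M_0\geq1$, take $R\in[M_0,2M_0]$ such that $M/R$ is an integer. For $t\in[0,M)^d$, put $\chi_t(x)=\chi((x-t)/R)$ and $f_t=\chi_tf\in C_c^\infty(\mathbb R^d)$.

Let $F$ be either $A$ or the convolution with one of the $\Psi_i$, and let $\mathsf f$ be its multiplier. Write $f(x)=\sum_\xi e_\xi e^{\mathrm i\xi\cdot x}$. The Plancherel formula in $x$ and the Parseval formula in $t$ give

$$\begin{aligned}R^{-d}\int_{[0,M)^d}\|Ff_t-\chi_tFf\|_2^2\,dt&=\frac{M^d}{(2\pi)^d}\sum_\xi|e_\xi|^2\int|\mathsf f(\xi+\omega/R)-\mathsf f(\xi)|^2|\widetilde\chi(\omega)|^2d\omega\\&\le c_\delta M^{d-1}/M_0 .\end{aligned}\tag{C.27}$$

The inequality holds because $\xi$ lies in the support of $\widetilde\varrho$, while $\mathsf f$ is locally Hölder of exponent $1/2$ and has polynomial growth.

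*Choice of $k_0$.* Let $\mathcal D$ be the space of real functions whose Fourier transform belongs to $C_c^\infty((\mathbb R\setminus\{0\})^d)$, with the norm $\|A^{-1}\phi\|_2+|\phi|_\sharp$. The union of the $\mathbf V_k$ is dense in $\mathcal D$. Indeed, $\widetilde\phi=\sum_i\widetilde\Psi_i\cdot(\widetilde\Psi_i\widetilde\phi)$ is a finite sum. Replace each second factor by a partial sum of its Fourier series on a large cube $[-2^m\pi,2^m\pi]^d$. This gives elements of $\bigcup\mathbf V_k$ whose Fourier transforms have a fixed compact support and converge to $\widetilde\phi$ with all their derivatives.

Choose a smooth even function $0\le\zeta\le1$ which vanishes near the coordinate hyperplanes, with $\mathsf m(1-\zeta)\le M_0^{-1/2}$ on the support of $\widetilde\varrho$. Define $b\in\mathcal D$ by $\widetilde b=\mathsf m\widetilde\varrho\zeta$. Then $\|Af-g\star b\|_{\rm per}^2\le\|f\|_{\rm per}^2/M_0$. With (C.27), the error $e(t)=\|Af_t-\chi_t\,(g\star b)\|_2$ satisfies

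$$R^{-d}\int_{[0,M)^d}e(t)^2dt\le c_\delta M^{d-1}/M_0 .\tag{C.28}$$

Consider the functions $b\star v$, for real $v$ supported in $[-2M_0,2M_0]^d$ with $\|v\|_2\le1$. They satisfy $\|A^{-1}(b\star v)\|_2\le1$. Their Fourier transforms have a common compact support and uniformly bounded derivatives of each order. By the Arzelà–Ascoli theorem they form a totally bounded subset of $\mathcal D$, so they are uniformly approximated by $\mathbf V_k$ as $k\to\infty$.

By (C.25) there is thus $k_0$, independent of $g$, $M$ and $\ell$, such that $|g\star b\star v(x)|\le\ell+\delta$ for all such $v$ and all $x\in G$. Let $\mathcal T$ be the set of $t\in[0,M)^d$ for which $t+(0,R)^d$ meets $G+M\mathbb Z^d$. Taking the supremum over $v$ gives

$$\|Af_t\|_2\le\ell+\delta+e(t)\quad\text{for } t\in\mathcal T.\tag{C.29}$$

*Summation.* For $t_0\in[0,R)^d$, the $f_t$ with $t\in(t_0+R\mathbb Z^d)\cap[0,M)^d$ have disjoint supports in $t_0+(0,M)^d$, so $\|\sum|f_t|\|_*\le1$. Apply (2.9) to those with $t\in\mathcal T$ and $e(t)\le\delta$, and average over $t_0$. Since $\sum_i\|f_t\star\Psi_i\|_2^2\le\|f_t\|_2^2$, we get

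$$R^{-d}\int_{\mathcal T\cap\{e\le\delta\}}\sum_{|i|\le J}\|f_t\star\Psi_i\|_2^2\,dt\le\kappa(\ell+2\delta)^{2/q}M^{d-1}.$$

For the other $t\in\mathcal T$, (C.29) gives

$$\sum_{|i|\le J}\|f_t\star\Psi_i\|_2^2\le c_J\|Af_t\|_2^2\le c_\delta e(t)^2,$$

which is controlled by (C.28). By periodicity,

$$(1-\delta)\int_G|f\star\Psi_i|^2\le R^{-d}\int_{\mathcal T}\|\chi_t(f\star\Psi_i)\|_2^2\,dt .$$

Combining these bounds with (C.26) and (C.27) by the triangle inequality yields

$$\Big(M^{1-d}\sum_{|i|\le J}\int_G|g\star\Psi_i|^2\Big)^{1/2}\le c_J\delta+\frac{\kappa^{1/2}(\ell+2\delta)^{1/q}+c_\delta M_0^{-1/2}}{(1-\delta)^{1/2}} .$$

Choose $\delta$ small, then $M_0$ large, and then $k_0$. This proves (3.15) uniformly for $\ell\in[0,6]$. ∎

## D. Proof of Proposition 3

All bounds are uniform in $\theta\in\Theta(C)$. The integer $k$ is chosen below as a function of $\epsilon$. The definitions of $B$ and $\gamma_j$ and the Gaussian concentration inequality give

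$$\mathsf P\{S_jz[n]>\sqrt{D_k}+u\}\le2e^{-u^2/2}\quad\text{for } u\ge0.\tag{D.30}$$

For both the $\mathbf l^1$ norm and the Euclidean norm, the definition of $S_j$ gives

$$\sigma w_j\|S_jv\|\le c_k\sum_{j'\ne0,\ |j'-j|\le k}\|\Delta_{j'}v\| .\tag{D.31}$$

The error on a coefficient is $\Delta_jz[n]$ if it is kept and $-\Delta_j\theta[n]$ if it is discarded. Observe that $t_j\to\infty$ uniformly for $s_j\le Lh$.

*Kept coefficients.* If $S_j\theta[n]\le\epsilon t_j$, the coefficient is kept only when $S_jz[n]>(1+2\epsilon)t_j$. For large $N$, (D.30) bounds the probability of this event by $2(s_j/N)^{(1+\epsilon)^2}$. By the Hölder inequality, the contribution to the risk is at most $c_\epsilon\sigma^2w_j^2s_j/N$.

By (D.31) and (3.13), at most $c_{k,\epsilon}N^{d-1}C/(\sigma w_j)$ indices $n$ satisfy $S_j\theta[n]>\epsilon t_j$. Each contributes at most $B^2\sigma^2w_j^2$. By (3.12), the total for the kept coefficients is at most

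$$c_{k,\epsilon}N^{d-1}\sum_{s_j\le Lh}(\sigma^2w_j^2s_j+C\sigma w_j)\le c_{k,\epsilon,L}\,\mathcal R\Lambda^{-1/2}=o(\mathcal R).$$

*Discarded coefficients away from the critical scale.* By (3.14), the scales $s_j>h/\epsilon$ contribute at most $(c\epsilon+o(1))\mathcal R$.

Let $s$ be the power of two in $(h/2,h]$, let $j_*=(\log_2s,\dots,\log_2s)$, and write $j=j_*+i$. If a coefficient is discarded, then $|\Delta_j\theta[n]|\le4B\sigma w_jt_j+|\Delta_jz[n]|$. We also have $t_j\le c\sqrt\Lambda(1+|i|)$. By (3.13) and (3.12), the discarded coefficients of index $j$ contribute at most

$$c\sigma w_jt_j\|\Delta_j\theta\|_1\le c\,\mathcal R\,(1+|i|)\prod_l2^{i_l(p_l-1/2)},$$

where $c$ does not depend on $k$. If $s_j\le h/\epsilon$ then $\max_li_l\le\log_2(2/\epsilon)$, and the series over these $i$ converges. Choose $J=J(\epsilon)$ so that its terms with $|i|>J$ sum to at most $\epsilon\mathcal R$. Take $k_0$ from Proposition 2 and set $k=k_0+J$.

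*Discarded coefficients with $|i|\le J$.* At these scales $t_j=(1+o(1))\sqrt{2\Lambda}$. The covariances that define $\gamma_j$ are Riemann sums which converge to $\langle A^{-1}\phi^\alpha,A^{-1}\phi^{\alpha'}\rangle$, by (2.3) and (2.7). Hence $\gamma_j\to1$.

If $S_j\theta[n]>(1+4\epsilon)t_j$, then by (D.30) the coefficient is discarded with probability $o(1)$. The total energy at these scales is $O(\mathcal R)$ by (3.14), so these coefficients contribute $o(\mathcal R)$.

Suppose that $S_j\theta[n]\le(1+4\epsilon)t_j$. For $\varphi\in\mathbf V_{k_0}$, the function $\phi=\varphi_{-i}$ belongs to $\mathbf V_k$ and satisfies

$$T_{\phi,j}=T_{\varphi,j_*},\qquad w_j\|A^{-1}\phi\|_2=w(s)\|A^{-1}\varphi\|_2 .$$

Since $\sigma\sqrt{2\Lambda}\,w(h)=C/(2h)$, the Cauchy–Schwarz inequality gives

$$\frac{2s}C|T_{\varphi,j_*}\theta[n]|\le(1+4\epsilon+o(1))(s/h)^{q/2}\|A^{-1}\varphi\|_2 .\tag{D.32}$$

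We now pass to a continuous variable. Write $(-1)^n=(-1)^{n_1+\dots+n_d}$ and put

$$\mu[n]=(-1)^n2^{-d}\,\nabla_1\cdots\nabla_d\theta[n],\qquad g(x)=\frac{2s}C\,\mu[\lfloor sx\rfloor],\qquad M=N/s .$$

The sum of $|\mu|$ along each line is at most $C/2$, so $g$ satisfies the hypotheses of Proposition 2 for large $N$.

For $\varphi\in\mathbf V_k$, define $\varphi^s$ by $\widetilde{\varphi^s}(\omega)=\widetilde\varphi(\omega)\prod_l2/(1+e^{-\mathrm i\omega_l/s})$. A comparison of transfer functions shows that

$$\frac{2s}C(-1)^nT_{\varphi,j_*}\theta[n]=\int_{\mathbb R^d}g(y)\,\varphi^s\Big(\frac{n-\lfloor sy\rfloor}s\Big)dy .$$

Each Schwartz seminorm of $\varphi^s-\varphi$ is $O(1/s)$. For $\lfloor sx\rfloor=n$ it follows that

$$\Big|\frac{2s}C(-1)^nT_{\varphi,j_*}\theta[n]-g\star\varphi(x)\Big|\le\frac{c_\varphi}s\int\frac{|g(y)|\,dy}{(1+|x-y|)^{d+1}} .\tag{D.33}$$

By (C.25), the right side is uniformly $O(1/s)$, and its squared norm over a period is $O(M^{d-1}/s^2)$.

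Take $\ell=(1+5\epsilon)(s/h)^{q/2}$ in Proposition 2. Since $\mathbf V_{k_0}$ has finite dimension, (D.32) and (D.33) show that for large $N$ the cube $\{x:\lfloor sx\rfloor=n\}$ lies in $G$. Now apply (D.33) to $\varphi=\Psi_i$, for which $T_{\varphi,j_*}=\Delta_{j_*+i}$. By (3.15), the remaining coefficients have a total energy at most

$$\frac{C^2}4s^{d-2}(\kappa\ell^{2/q}+\epsilon+o(1))M^{d-1}\le\big(\kappa(1+5\epsilon)+2\epsilon+o(1)\big)\mathcal R .$$

Adding the contributions proves (3.18). ∎

## E. Proof of Theorem 1

By (3.11), Lemma 1 and Proposition 3 with $L=1/\epsilon$, the maximum risk of $\hat\theta$ is at most $(\kappa+c\epsilon+o(1))\mathcal R$ for each fixed $\epsilon$. A diagonal choice of $\epsilon\to0$ gives the upper bound. The lower bound uses two lemmas.

LEMMA 2. *Let $f\in C_c^\infty((0,T)^d)$, $h'\to\infty$ and $h'/N\to0$. Define $\theta_f[n]=(-1)^n\frac C{2h'}f(n/h')$ for $n\in\{0,\dots,N-1\}^d$. Then*

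$$\|\theta_f\|^2=\frac{C^2}4h'^{\,d-2}(\|f\|_2^2+o(1)),\qquad\|U\theta_f\|^2=2\sigma^2\Lambda\,(h/h')^q\,(\|Af\|_2^2+o(1)),$$

*and $|\widetilde\theta_f(\boldsymbol\pi+\xi)|\le c_{f,b}\,Ch'^{\,d-1}(1+h'|\xi|)^{-b}$ for every $b>0$.*

The first relation is the convergence of a Riemann sum. The Poisson formula gives

$$\widetilde\theta_f(\boldsymbol\pi+\xi)=\frac C2h'^{\,d-1}\sum_{m\in\mathbb Z^d}\widetilde f(h'(\xi+2\pi m)).$$

The terms with $m\ne0$ are smaller than any power of $1/h'$, which gives the decay bound. By the Parseval formula and (2.3), $4C^{-2}h'^{\,q}\|U\theta_f\|^2$ is a Riemann sum of mesh $2\pi h'/N$ with uniformly small tails. It converges to $a^2\|Af\|_2^2$, and (2.5) concludes the proof.

The second lemma is a version of the constrained risk inequality of Brown and Low [3].

LEMMA 3. *Let $0<\eta<1$ and $\Lambda'>0$. Let $\mathsf P_0$ and $\mathsf P_1$ be Gaussian laws with identity covariance, whose means are at a distance at most $\beta=\sqrt{2(1-\eta)\Lambda'}$. For any vector statistic $F$ and any vector $v$,*

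$$\mathsf E_1\|F-v\|^2\ge(1-\eta)^3\|v\|^2-c_\eta\,e^{(1-\eta^2)\Lambda'}\,\mathsf E_0\|F\|^2 .\tag{E.34}$$

We may assume $v\ne0$. Let $t=\sqrt{2\log(1/\eta)}$. Under $\mathsf P_1$, the log-likelihood ratio exceeds $\beta^2/2+t\beta$ with probability at most $\eta$. By the Markov inequality,

$$\mathsf P_1\{\|F\|\ge\eta\|v\|\}\le\eta+e^{\beta^2/2+t\beta}\,\frac{\mathsf E_0\|F\|^2}{\eta^2\|v\|^2}.$$

Outside this event $\|F-v\|\ge(1-\eta)\|v\|$. Since $t\beta\le\eta\beta^2/2+t^2/(2\eta)$, (E.34) follows.

*A random partial Latin hypercube.* Let $\mathcal M$ be the family of subsets of $\{0,\dots,m-1\}^d$ with at most one point on each coordinate line. Such a set has at most $m^{d-1}$ points. Fix $\eta\in(0,1)$ and let $D=\log^2m$. For large $m$,

$$\sum_{S\in\mathcal M,\ |S|\ge(1-\eta)m^{d-1}}(D/m)^{|S|}\ge\frac12 .\tag{E.35}$$

This is clear for $d=1$. For $d\ge2$ we use the matching theorem of Frankl, Rödl and Pippenger, in the form given by [16]. Consider $d$-uniform hypergraphs whose degrees are all $(1+o(1))D$, with $D\to\infty$, and in which any two vertices share $o(D)$ edges. The theorem states that they have matchings which cover a fraction $1-o(1)$ of the vertices.

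Take the coordinate lines as vertices. Select each point independently with probability $D/m$, and let it define the edge made of the $d$ lines through it. Two vertices share at most one edge. By the Chernoff bound, all degrees are $(1+o(1))D$ with probability tending to one. The selected points then contain a set $S\in\mathcal M$ with $|S|\ge(1-\eta)m^{d-1}$. The left side of (E.35) is the expected number of such sets, which proves (E.35).

Give $S\in\mathcal M$ a probability proportional to $(D^{1/\eta}/m)^{|S|}$. The function $\Phi(u)=\log\sum_{S\in\mathcal M}(D^u/m)^{|S|}$ is convex. It satisfies $\Phi(0)\le m^d\log(1+1/m)\le m^{d-1}$ and, by (E.35),

$$\Phi(1/\eta)\ge(1/\eta-1)(1-\eta)m^{d-1}\log D-\log2 .$$

Therefore

$$\mathsf E|S|=\frac{\Phi'(1/\eta)}{\log D}\ge\frac{\eta\,(\Phi(1/\eta)-\Phi(0))}{\log D}\ge\big((1-\eta)^2-o(1)\big)m^{d-1}.$$

The law of $S$ is invariant under cyclic shifts, so every point $y$ satisfies

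$$\frac{(1-\eta)^2-o(1)}m\le\mathsf P\{y\in S\}\le\frac1m .\tag{E.36}$$

*The prior.* Fix $T$ and $f_1,\dots,f_Q$ satisfying the constraints of (2.8). Let $\theta^\alpha$ be the signal of Lemma 2 for $(1-\eta)f_\alpha$ and $h'=h$. For large $N$ we have $\|U\theta^\alpha\|^2\le2(1-\eta)\sigma^2\Lambda$.

Place in the grid $m^d$ adjacent cubic cells of side $\lceil Th\rceil$, where $m=\lfloor N/\lceil Th\rceil\rfloor\ge ce^\Lambda$. Let $\mathbf S=(S_1,\dots,S_Q)$ consist of independent copies of $S$, and let $\Pi$ be its law. Define $\theta_{\mathbf S}$ by adding, for each $\alpha$, a translate of $\theta^\alpha$ in every cell of $S_\alpha$.

A coordinate line meets at most one translate of each $\theta^\alpha$, and it has the same transversal position in all the cells that it crosses. The variation along a line is at most twice the $\mathbf l^1$ norm along it. By the second constraint of (2.8), it is at most $(1-\eta)C(1+O(1/h))$. Thus $\theta_{\mathbf S}\in\Theta(C)$ for large $N$.

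*The Bayes risk.* Take any estimator with a finite maximum risk. Let $\mathcal L(\mathbf S,y)$ be its expected squared error on the cell $y$ when the signal is $\theta_{\mathbf S}$. The maximum risk is at least

$$\bar r=\sum_{\mathbf S}\Pi(\mathbf S)\sum_y\mathcal L(\mathbf S,y).$$

Suppose that $y$ belongs to $S_\alpha$ and to no other $S_{\alpha'}$. Let $\mathbf S^-$ be obtained by removing $y$ from $S_\alpha$. Then $\theta_{\mathbf S^-}$ vanishes on the cell $y$, and Lemma 3 gives

$$\mathcal L(\mathbf S,y)\ge(1-\eta)^3\|\theta^\alpha\|^2-c_\eta e^{(1-\eta^2)\Lambda}\mathcal L(\mathbf S^-,y).$$

For fixed $y$ and $\alpha$, the map $\mathbf S\mapsto\mathbf S^-$ is injective and $\Pi(\mathbf S)=(D^{1/\eta}/m)\Pi(\mathbf S^-)$. Multiply by $\Pi(\mathbf S)$ and sum over $\mathbf S$, $y$ and $\alpha$. With (E.36) we obtain

$$\Big(1+c_\eta Q\,\frac{D^{1/\eta}}m\,e^{(1-\eta^2)\Lambda}\Big)\bar r\ge\big((1-\eta)^5-o(1)\big)m^{d-1}\sum_\alpha\|\theta^\alpha\|^2 .$$

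The factor on the left tends to $1$, because $e^\Lambda\le cm$ and $D=\log^2m$. By Lemma 2, the right side equals

$$\Big((1-\eta)^7\,T^{1-d}\sum_\alpha\|f_\alpha\|_2^2+o(1)\Big)\mathcal R .$$

Letting $\eta\to0$ and taking the supremum in (2.8) gives $\liminf r_n(\Theta(C))/\mathcal R\ge\kappa$. ∎

## F. Proof of Theorem 2

The proof constructs an oscillation which, at many positions, stays below the detection level in every single coefficient. Passing to a subsequence, we may assume that $r(\hat\theta,\Theta(C))=O(\mathcal R)$. If $\ell_m$ is the risk of the coefficient $m$ at $\theta=0$, then $\sum_m\ell_m\le c\mathcal R$.

Let $b_0^2=1-1/(2\lambda)$. Fix $b_0<b_1<b<1$ and $\eta\in(0,1)$. By Proposition 1 and scaling, there is $f\in C_c^\infty((0,T))$, for some $T$, with $\|f\|_1=\|Af\|_2=1$ and $\|f\|_2^2\ge(1-\eta)\kappa$. Let $\theta_0$ be the signal of Lemma 2 for $(1-\eta)f$ and $h'=b^{2/q}h$, and put $\theta_t[n]=(-1)^t\theta_0[n-t]$. For large $N$ we have $\pm\theta_t\in\Theta(C)$, and

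$$\|\theta_t\|^2\ge\big((1-\eta)^3\kappa\,b^{-2/q}-o(1)\big)\mathcal R,\qquad\|U\theta_t\|^2\le2(1-\eta)\sigma^2\Lambda/b^2 .\tag{F.37}$$

The energy of $\theta_t$ in $\mathbf{Ker}\,U$ is $O(C^2/N)=o(\mathcal R)$. From now on $m$ indexes only the other basis vectors.

*Many positions are hidden.* Let $v_m$ and $x_t$ be the unit vectors in the directions of $\overline U^{-1*}g_m$ and $U\theta_t$. The Gram matrix of the $v_m$ is $K_{\rm diag}^{-1/2}KK_{\rm diag}^{-1/2}\ge\lambda^{-1}Id$. For $m\ne m'$ it follows that $|\langle v_m,v_{m'}\rangle|\le1-1/\lambda$, and hence that every unit vector $x$ satisfies

$$\langle x,v_m\rangle^2+\langle x,v_{m'}\rangle^2\le2b_0^2 .\tag{F.38}$$

We have $\widetilde\theta_t(\pi+\xi)=e^{-\mathrm it\xi}\widetilde\theta_0(\pi+\xi)$. The computation of Lemma 2 therefore gives $\|x_{t+1}-x_t\|\le c/h$. It also gives $\langle x_t,x_{t+\lceil Lh'\rceil}\rangle\to\langle Af,Af(\cdot-L)\rangle$ for each fixed $L$. Fix $L$ so large that this limit has modulus less than $2b_1^2-1$.

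For large $N$, each interval $[t,t+\lceil Lh'\rceil]$ contains a position $t'$ with $\max_m|\langle x_{t'},v_m\rangle|\le b_1$. Otherwise each position of the interval has an index $m$ with a correlation above $b_1$ in modulus. By (F.38), consecutive positions have the same index. The two endpoints then have a mutual correlation above $2b_1^2-1$ in modulus, which contradicts the choice of $L$.

Since $\|x_{t+1}-x_t\|\le c/h$, the set

$$\mathcal H=\{t:\ \max_m|\langle x_t,v_m\rangle|\le b\}$$

thus contains a fixed positive fraction of the $N$ positions. Write $\vartheta_{t,m}=\langle\theta_t,g_m\rangle$, $\sigma_m^2=K_{mm}$ and $\beta_{t,m}=|\vartheta_{t,m}|/\sigma_m$. For $t\in\mathcal H$, (F.37) gives

$$\beta_{t,m}^2=\sigma^{-2}\|U\theta_t\|^2\langle x_t,v_m\rangle^2\le2(1-\eta)\Lambda .\tag{F.39}$$

*Coefficients with little noise carry little energy.* Let $e_m$ be the average of $\vartheta_{t,m}^2$ over $t\in\mathcal H$. The average over all $t$ equals $N^{-2}\sum|\widetilde\theta_0|^2|\widetilde g_m|^2$, where the sum is over the discrete frequencies. Lemma 2 gives $|\widetilde\theta_0(\pi+\xi)|^2\le cC^2\min(1,|h\xi|^{-2p})$. Hence

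$$e_m\le c\,\frac{C^2}N\min\Big(1,\frac{\sigma_m^2}{\sigma^2h^{2p}}\Big),\qquad\sum_me_m\le c\mathcal R .\tag{F.40}$$

Fix $\tau\in(0,1)$. Since $K_{\rm diag}\le\lambda K$, the ordered $\sigma_m^2$ are at most $\lambda$ times the ordered eigenvalues of $K$. The indices with $\sigma_m^2\le\tau\sigma^2h^{2p}$ therefore have a total $\sum e_m$ at most

$$c\,\frac{C^2}N\sum_{\xi\ne0}\min(\tau,|h\xi|^{-2p})\le c\,\tau^{1-1/(2p)}\mathcal R,$$

where $c$ does not depend on $\tau$.

*The other coefficients are lost.* For these indices $\sigma_m^2\ge c\tau\mathcal R/\Lambda$. By (F.40) and (2.7), $e_m\le c\mathcal Re^{-\Lambda}$. Let $\mathcal L_{t,m}$ be the mean of the risks of the coefficient $m$ at $\theta_t$ and at $-\theta_t$, for $t\in\mathcal H$.

Suppose first that $\beta=\beta_{t,m}$ satisfies $\beta^2\le\Lambda/2$. Under $\theta=0$, the difference of the likelihood ratios of this coefficient for $\pm\theta_t$ has the second moment $4\sinh\beta^2\le4\beta^2e^{\beta^2}$. The Cauchy–Schwarz inequality gives

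$$\mathcal L_{t,m}\ge\vartheta_{t,m}^2-|\vartheta_{t,m}|\,|\mathsf E_{\theta_t}\delta_m-\mathsf E_{-\theta_t}\delta_m|\ge\vartheta_{t,m}^2-2e^{\Lambda/4}\vartheta_{t,m}^2\sqrt{\ell_m}/\sigma_m .$$

Averaged over $t$ and summed over $m$, the subtracted terms are at most

$$c_\tau e^{\Lambda/4}\sqrt{\Lambda/\mathcal R}\,\Big(\sum e_m^2\sum\ell_m\Big)^{1/2}\le c_\tau\sqrt\Lambda\,e^{-\Lambda/4}\mathcal R=o(\mathcal R).$$

Suppose next that $\beta_{t,m}^2>\Lambda/2$. Then $\vartheta_{t,m}^2\ge c\tau\mathcal R$. For each $m$, the Markov inequality shows that this occurs for a fraction at most $c_\tau e^{-\Lambda}$ of the $t\in\mathcal H$. By (F.39) and Lemma 3,

$$\mathcal L_{t,m}\ge(1-\eta)^3\vartheta_{t,m}^2-c_\eta e^{(1-\eta^2)\Lambda}\ell_m .$$

The subtracted terms now amount to $O(e^{-\eta^2\Lambda}\mathcal R)$.

With (F.37) we conclude that

$$\liminf r(\hat\theta,\Theta(C))/\mathcal R\ge(1-\eta)^6\kappa\,b^{-2/q}-c\,\tau^{1-1/(2p)} .$$

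Let $\tau\to0$, then $\eta\to0$ and $b\to b_0$. Theorem 1 gives (4.21). ∎

## G. Proof of Proposition 4

Let $\Lambda_0$ and $\mathcal R_0$ be given by (2.5) for $C_0$. Put

$$\Lambda'=\Lambda+(2-2/q)\log(C/C_0),\qquad h'=h(\Lambda/\Lambda')^{1/q},\qquad\mathcal R'=C^2/(4h').$$

Since $\Lambda'=O(\log N)$, we have $h'\to\infty$, and also $h'/N\le h/N\to0$. Since $\Lambda'\ge\Lambda_0$, we have $\mathcal R'\ge(C/C_0)^{2-2/q}\mathcal R_0$.

Take $f$ as in Appendix F. Let $\theta$ be the signal of Lemma 2 for $(1-\eta)f$ and $h'$. For large $N$, $\theta\in\Theta(C)$ and $\|U\theta\|^2\le2(1-\eta)\sigma^2\Lambda'$.

This signal has at least $ce^\Lambda$ translates with disjoint supports. The risk of $\hat\theta$ at $0\in\Theta(C_0)$ is $O(\mathcal R_0)$. On one of these supports it is therefore at most $ce^{-\Lambda}\mathcal R_0\le ce^{-\Lambda'}\mathcal R'$. Lemma 3, applied to the corresponding translate, gives

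$$r(\hat\theta,\Theta(C))\ge\big((1-\eta)^6\kappa-o(1)\big)\mathcal R' .$$

Since $\mathcal R'/\mathcal R=(\Lambda'/\Lambda)^{1/q}$, letting $\eta\to0$ proves (4.22). ∎

## H. Proof of Theorem 3

Fix $\epsilon$, $k=k(\epsilon)$ and $L\ge1$. Take any sequence $(N,C,\sigma)$ in the range of (5.24). It satisfies (2.6) and $e^\Lambda\ge\log^2N$. By (2.7), $Lh\le N/\log^2N$ for large $N$.

Let $\hat x_j^*$ be the shrunken array in (5.23). It satisfies

$$\|\hat x^*_j-\hat x_j\|\le b_j,\qquad\|\hat x_j^*\|=(\|\hat x_j\|-b_j)_+ .$$

By (3.12), $\sum_{s_j\le Lh}b_j^2\le c_L\mathcal R/\Lambda$. Hence (3.18) remains valid with $\hat x_j^*$ in place of $\hat x_j$.

Consider now $Lh<s_j\le N/\log^2N$. At these scales $t_j\to\infty$ uniformly. Let $Z_j$ be the Euclidean norm of the array $(S_jz[n]-(1+2\epsilon)t_j)_+$. For $x>(1+3\epsilon)t_j$ we have $x\le(4/\epsilon)(x-(1+2\epsilon)t_j)$. With $B'=4B/\epsilon$, (3.16) and (3.17) thus give

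$$\|\hat x_j\|\le B'\sigma w_j(\|S_j\theta\|+Z_j),$$

and consequently

$$\|\hat x_j^*-\Delta_j\theta\|\le\|\Delta_j\theta\|+B'\sigma w_j\|S_j\theta\|+(B'\sigma w_jZ_j-b_j)_+ .\tag{H.41}$$

By (D.31) and (3.14), the squares of the first two terms sum over these scales to at most $c_\epsilon(1/L+o(1))\mathcal R$.

For the last term, integrating (D.30) gives

$$\mathsf EZ_j^2\le cN^d(s_j/N)^{(1+\epsilon)^2}=o(N^{d-1}s_j)$$

uniformly in $j$. So $B'\sigma w_j\,\mathsf EZ_j\le b_j/2$ for large $N$.

For $|j'-j|\le k$, the operator norm of $\Delta_{j'}\overline U^{-1}$ is at most $c_kw_js_j^{d/2}$. By (D.31), $Z_j$ is then a Lipschitz function of the standard Gaussian vector $\nu/\sigma$, with constant $c_ks_j^{d/2}$. The Gaussian concentration inequality yields

$$\mathsf E(B'\sigma w_jZ_j-b_j)_+^2\le c_\epsilon\,\sigma^2w_j^2s_j^d\exp\big(-(N/s_j)^{d-1}/c_\epsilon\big).$$

Because $d\ge2$, we have $(N/s_j)^{d-1}\ge\log^2N$. There are $O(\log^dN)$ indices $j$, and $w_j^2s_j^d$ is bounded by a power of $N$. The sum of these terms is therefore $o(\sigma^2)$, which is $o(\mathcal R)$ by (3.12).

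By Lemma 1, the index $j=0$, the scales $s_j>N/\log^2N$ and the null space of $U$ contribute $o(\mathcal R)$. Inserting these bounds in (3.11) gives

$$\limsup r(\hat\theta_*,\Theta(C))/\mathcal R\le\kappa+c\epsilon+c_\epsilon/L .$$

The estimator does not depend on $L$, so we may let $L\to\infty$. This bound and Theorem 1 hold along every sequence in the range of (5.24), and hence uniformly over that range. For each fixed $\epsilon$, the upper limit of the supremum in (5.24) is thus at most $1+c\epsilon$. A diagonal choice of $\epsilon_N\to0$ finishes the proof. ∎

## REFERENCES

[1] F. Abramovich, Y. Benjamini, D. Donoho, and I. Johnstone. Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.*, 34:584–653, 2006.

[2] D. Belomestny and A. Goldenshluger. Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.*, 49:615–649, 2021.

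[3] L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 24:2524–2535, 1996.

[4] T. T. Cai. Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.*, 27:898–924, 1999.

[5] T. T. Cai and B. W. Silverman. Incorporating information on neighbouring coefficients into wavelet estimation. *Sankhyā Ser. B*, 63:127–148, 2001.

[6] E. A. Carlen and M. Loss. Sharp constant in Nash's inequality. *Internat. Math. Res. Notices*, (7):213–215, 1993.

[7] R. R. Coifman and D. Donoho. Translation-invariant de-noising. In *Wavelets and Statistics*, pages 125–150. Springer, 1995.

[8] M. del Álamo and A. Munk. Total variation multiscale estimators for linear inverse problems. *Information and Inference*, 9:961–986, 2020.

[9] D. Donoho. Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields*, 99:145–170, 1994.

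[10] D. Donoho and I. Johnstone. Minimax risk over $l_p$-balls for $l_q$-error. *Probab. Theory Related Fields*, 99:277–303, 1994.

[11] D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81:425–455, 1994.

[12] A. Juditsky and A. Nemirovski. On polyhedral estimation of signals via indirect observations. *Electron. J. Stat.*, 14:458–502, 2020.

[13] J. Kalifa and S. Mallat. Thresholding estimators for linear inverse problems and deconvolutions. *Ann. Statist.*, 31:58–109, 2003.

[14] A. P. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.*, 38:737–743, 1993.

[15] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35:454–466, 1990.

[16] N. Pippenger and J. Spencer. Asymptotic behavior of the chromatic index for hypergraphs. *J. Combin. Theory Ser. A*, 51:24–42, 1989.

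[17] C.-H. Zhang. Minimax $\ell_q$ risk in $\ell_p$ balls. *IMS Collections*, 8:78–89, 2012.
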